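# A Sharp Bound on Late Privacy Breaches in Generalization-Based Data Collection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the data collection method of Zhang and Zhang, a respondent submits a generalized tuple only if her linking probability is at most $1-\tau$ at that moment. Later submissions can raise this probability. We determine how many respondents can be affected in the long run when they are drawn independently from a fixed population. Call a participant *breached* if her linking probability is now at least $\theta\in(1-\tau,1)$, and let $T$ be the log odds ratio of $\theta$ to $1-\tau$. We show that, on average over logarithmic time, the breached fraction of all respondents is asymptotically at most $\tanh(T/4)/T$. The constant is sharp even when every respondent solves her optimization problem exactly: for some populations, with many attributes and large taxonomies, nearly this fraction is breached at every sufficiently late time. We also find the sharp bound for each participation rate. When participation is low, almost all participants can be breached at all late times.

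## 1 Introduction

Suppose that Carol visits a medical survey website in March. The website shows her the anonymous tuples collected so far. She finds a generalization of her own tuple with which an adversary can link her to no medication with probability above 70%, and she submits it. In December the website closes the survey and releases the table. Is Carol still protected?

This way of collecting data was proposed by Zhang and Zhang [1]. Each respondent submits a most informative tuple that protects her, and submits nothing if there is none. Thus every participant is protected when she submits. However, a generalized tuple also covers other people, and a respondent checks its effect only on herself. Carol cannot revise her tuple in response.

One might expect the problem to fade when respondents arrive independently from a fixed population, since the linking probabilities should then settle down. We show that they need not. They can oscillate forever, and we determine exactly how much harm this can do.

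### 1.1 Our Contributions

All results concern independent, identically distributed respondents and the linking probability of [1].

1. We bound the fraction of breached respondents, averaged over logarithmic time, by an explicit function of the participation rate. The bound holds for all taxonomies and for every rule that protects a respondent when she submits. Its maximum is $\tanh(T/4)/T<1/4$.
2. We show that the bound is sharp for every threshold, breach level and participation rate. In our construction, respondents submit exactly optimal tuples, ties are broken arbitrarily, and leaf weights are the true marginal probabilities. The breaches reveal the correct sensitive value.
3. We deduce that all but an arbitrarily small fraction of the participants can be breached at every sufficiently late time.

The construction uses more attributes and larger taxonomies as it approaches the bound, and we do not estimate how late is sufficiently late.

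### 1.2 Related Work

Attacks on growing tables are well known [2, 3, 4, 5]. Our setting differs from these in two ways. First, they combine several releases, whereas our adversary applies one fixed formula to one table. Second, their tables are produced by a publisher, whereas ours is produced by respondents who each check only their own privacy. We also make no use of attacks that exploit the minimality of a generalization [6, 7]. Jha et al. [8] study what a release-time test implies for an accumulated random stream, but for suppression and $k$-anonymity. The non-monotonicity of privacy under data curation is discussed in [9], and externalities of data sharing in [10]. We know of no earlier bound, upper or lower, on late breaches in the model of [1].

Our construction contains three groups of respondents that suppress one another in turn, for geometrically growing periods. This idea comes from cyclic competition [11] and from unstable reflected processes and queueing systems [12, 13, 14]. Our task is to realize it using only optimal generalizations, and to make it meet the upper bound.

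### 1.3 Road Map

Section 2 recalls the model and defines late breaches. Section 3 states the results and proves the upper bound. Section 4 constructs populations that approach it, and Section 5 concludes.

## 2 The Late Breach Problem

A tuple consists of quasi-identifier (QI) attributes and one sensitive attribute (SA). Each attribute has a finite tree taxonomy with positive leaf weights. For a node $v$, let $l(v)$ be the total weight and $|v|$ the number of the leaves below it. A *box* $R$ has one node for each QI attribute, and $l(R)$ is the product of their weights. An original tuple $(q,a)$ consists of leaves. It may be generalized to any $(R,v)$ whose components are ancestors of, or equal to, its own.

### 2.1 Linking Probability

The *weight of $R$ at $q$* is $l(q)/l(R)$ if $R$ covers $q$, and $0$ otherwise. Given a multiset $G$ of collected tuples, the adversary of [1] computes

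$$
f(q,b)=\sum_{\substack{(R,v)\in G\\ (R,v)\text{ covers }(q,b)}}\frac{l(q)}{l(R)}\,\frac{l(b)}{l(v)},\qquad f(q)=\sum_b f(q,b),\qquad \Pr[b\mid q,G]=\frac{f(q,b)}{f(q)} .
$$

Fix a threshold $\tau\in(0,1)$ and put $c=1-\tau$. The *margin* of $b$ at $q$ is $M_b(q)=cf(q)-f(q,b)$. A generalization of $(q,a)$ *protects* its respondent if all margins at $q$ are nonnegative after it is added to $G$.

### 2.2 Loss of Information

We use the loss measure suggested in [1]. A node $v$ in a taxonomy with root $r$ has loss $L(v)=(|v|-1)/|r|$, and the loss of a tuple is the sum over its components.

Under a *protective rule*, each respondent submits one protecting tuple or abstains. Her choice may be random and may depend on the past. Under the *optimal rule*, she submits a protecting tuple of least loss, and abstains only if no tuple protects her. That is, she solves the Respondent's Problem of [1] exactly.

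**Example 1.** Let $\tau=0.3$, with two SA values $a,b$ below a root $*$. Let there be four zip codes, of which $q$ and $q'$ have a parent $R$ with no other child. All weights are equal. Five respondents with value $a$ arrive from $q,q,q',q,q$. Under the optimal rule they submit $(q,*)$, $(R,a)$, $(q',*)$, $(q,*)$, $(R,a)$. The linking probability of the third respondent is $2/3$ when she submits and $3/4$ at the end.

### 2.3 Problem Statement

A *population* is a probability distribution on original tuples. One respondent is drawn from it independently at each step, starting from the empty table. Let $G_n$ be the table after $n$ steps, and fix a breach level $\theta\in(c,1)$.

**Definition 1.** Let $S_n$ be the number of *participants*, that is, of those among the first $n$ respondents who submitted a tuple. A participant $(q,a)$ is *breached* at time $n$ if $\max_b\Pr[b\mid q,G_n]\ge\theta$. Let $B_n$ count the breached participants, and let $B_n^*\le B_n$ count those with $\Pr[a\mid q,G_n]\ge\theta$.

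We ask how large $B_n/n$ can be in the long run. For a sequence $Z_n$, write

$$
\langle Z\rangle_N=\frac{\sum_{n\le N}Z_n/n^2}{\sum_{n\le N}1/n}.
$$

This is the mean of $Z_n/n$ when the survey closes at a time $n\le N$ chosen with probability proportional to $1/n$.

## 3 Analysis and Solution

### 3.1 Theoretical Results

Define

$$
T=\ln\frac{\theta(1-c)}{c(1-\theta)},\qquad F_T(\rho)=\frac{(1-e^{-\rho T})(1-e^{-(1-\rho)T})}{T\,(1-e^{-T})}\quad(0\le\rho\le1).
$$

**Theorem 1.** *For all taxonomies, every population and every protective rule, almost surely*

$$\langle B\rangle_N\le F_T(\langle S\rangle_N)+o(1)\qquad(N\to\infty).$$

**Theorem 2.** *For all $\tau\in(0,1)$, $\theta\in(1-\tau,1)$, $\rho\in(0,1)$ and $\varepsilon>0$, there are taxonomies and a population, with each leaf weight equal to the marginal probability of that leaf, that have the following property. Under the optimal rule with any tie-breaking, almost surely, for all sufficiently large $n$,*

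$$|S_n/n-\rho|\le\varepsilon\qquad\text{and}\qquad B_n^*/n\ge F_T(\rho)-\varepsilon .$$

We will see that $F_T$ is concave. It is symmetric about $1/2$, so its maximum is $F_T(1/2)=\tanh(T/4)/T$. Also $F_T(\rho)/\rho\to1$ as $\rho\to0$. This gives two consequences.

**Corollary 1.** *Under every protective rule, $\liminf_n B_n/n\le\tanh(T/4)/T$ almost surely. No smaller constant holds for all taxonomies and populations, even under the optimal rule.*

**Corollary 2.** *For all $\tau,\theta,\varepsilon$, there are taxonomies and a population for which, under the optimal rule, almost surely $\liminf_n S_n/n>0$ and $B^*_n\ge(1-\varepsilon)S_n$ for all large $n$.*

For example, with $\tau=0.3$ and $\theta=0.99$, the constant in Corollary 1 is about $0.196$.

### 3.2 Bound the Number of Breaches

Nobody at a breached QI value can participate, so the share of participants there decays. Moreover, entering and leaving a breach multiplies $f(q)$ by about $e^T$, which limits how often it can happen. The following lemma combines these two effects. Put

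$$\Phi(\alpha,\beta)=\frac{(1-e^{-\alpha})(1-e^{-\beta})}{1-e^{-\alpha-\beta}},\qquad\Phi(0,0)=0 .$$

This is the harmonic mean of $\tanh(\alpha/2)$ and $\tanh(\beta/2)$, so it is continuous, nondecreasing and concave on $[0,\infty)^2$. Hence $F_T(\rho)=\Phi(\rho T,(1-\rho)T)/T$ is concave.

**Lemma 1.** *Let $u:[0,Y]\to[0,1]$ be piecewise constant with mean $\bar u$, and let $x'=u-x$, $x(0)=0$. If $u$ vanishes on a union $U$ of at most $J$ intervals, then $\frac1Y\int_U x\le F_{Y/J}(\bar u)$.*

*Proof.* We have $0\le x<1$. Let the $i$-th interval have length $\beta_i$, and let $\ln(1-x)$ increase by $\alpha_i$ on it. If $x=x_i$ at its start, then $1-x_ie^{-\beta_i}=e^{\alpha_i}(1-x_i)$. So the integral of $x$ over it is $x_i(1-e^{-\beta_i})=\Phi(\alpha_i,\beta_i)$.

Clearly $\sum\beta_i\le(1-\bar u)Y$. The function $\ln(1-x)$ starts at $0$, is never positive, and has derivative $(x-u)/(1-x)\ge-u$. Therefore $\sum\alpha_i\le\bar uY$. Pad the list with zeros to $J$ terms. Concavity and monotonicity give $\sum\Phi(\alpha_i,\beta_i)\le J\,\Phi(\bar uY/J,(1-\bar u)Y/J)$. ∎

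*Proof of Theorem 1.* Fix a QI value $q$ of probability $p_q>0$, and let $S_n(q)$ and $B_n(q)$ be its contributions to $S_n$ and $B_n$. Write $f_n$ for $f(q)$ and $\pi_n$ for $\max_b\Pr[b\mid q,G_n]$ at time $n$. Each participant at $q$ increases $f_n$ by at least a fixed amount. So if $f_n$ stays bounded, $q$ contributes $o(1)$ to both averages. Assume $f_n\to\infty$.

Let $u_n$ be the probability that respondent $n$ submits, given the past and given that her QI value is $q$. The strong law for bounded martingale differences gives $S_n(q)=p_q\sum_{i\le n}u_i+o(n)$.

Fix $c'\in(c,\theta)$, and define $T'$ like $T$ with $c'$ in place of $c$. One tuple lowers $\pi_n$ by at most $1/f_n$. Hence, beyond some time, $\pi_n>c'$ implies $u_{n+1}=0$. After that time, call a maximal run of steps with $\pi_n>c'$ an *episode* if it contains a step $n_1$ with $\pi_{n_1}\ge\theta$.

Consider an episode other than the first and the last. Let $n_-$ and $n_+$ be the steps just before and after it, and let $b$ attain $\pi_{n_1}$. Both $f(q,b)$ and $f(q)-f(q,b)$ are nondecreasing in time, so

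$$(1-c')f_{n_-}\le(1-\theta)f_{n_1},\qquad\theta f_{n_1}\le c'f_{n_+}.$$

Thus $f_{n_+}\ge e^{T'}f_{n_-}$. Since $f_n\le n$, at most $J=Y/T'+O(1)$ episodes begin by time $N$, where $Y=\ln(N+1)$.

Apply Lemma 1 with $u(y)=u_{n+1}$ on $[\ln n,\ln(n+1))$, taking for $U$ the intervals that correspond to episodes. On $[\ln n,\ln(n+1))$ we have $S_n(q)/n=p_qx(y)+o(1)$. The mean of $x$ is $\bar u-x(Y)/Y$. Therefore

$$\langle S(q)\rangle_N=p_q\bar u+o(1),\qquad\langle B(q)\rangle_N\le p_qF_{T'}(\bar u)+o(1).$$

Sum over $q$ using concavity. Finally let $c'\downarrow c$, so that $F_{T'}\to F_T$ uniformly. ∎

## 4 Populations That Approach the Bound

We now prove Theorem 2. Almost the whole population consists of $m$ groups of *victims*. The remaining respondents, the *controllers*, form a clock whose cycles grow by a factor of about $e^T$. Once per cycle, the controllers' tuples expose each group, and later dilute it so that it participates again. The groups are staggered over the cycle. We first choose the leaf weights freely, and match them to the marginals in Section 4.5.

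### 4.1 Population and Taxonomies

Take a prime $s>2/c+2$ that does not divide the denominator of $\tau$, if $\tau$ is rational. The SA has $s$ leaves of equal weight directly below a root $*$. One of them is called $a$. Put

$$\kappa=c/\tau,\qquad h=(c-1/s)/\tau,\qquad\sigma=L(*)=(s-1)/s .$$

Since $h+1=(s-1)/(s\tau)$, the number $h$ is not a dyadic rational. We choose, in this order:

- a number $P>T$ close to $T$;
- a large integer $m$, with $m'=\lfloor(1-\rho)m\rfloor$ and $\Delta=P/m$;
- a power of two $\gamma<1/(2m)$;
- a large integer $k$ such that the fractional part of $2^kh$ lies in $[1/4,3/4]$.

There are infinitely many such $k$, because the binary digits of $h$ change infinitely often. Put

$$Q=2^{\lfloor\sqrt k\rfloor},\qquad\eta=1/k,\qquad\delta=\sqrt\eta,\qquad\omega=2^{-k}Q .$$

Constants in $O(\cdot)$ may depend on all earlier choices, but not on $k$. Note that $k/Q=O(\eta^2)$.

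**Types.** The population is supported on *types* $u=(q_u,a_u)$ with distinct QI values. The victim types $V_i$, $i\in\mathbb Z_m$, have value $a$. Each controller type has *targets*, a *density* $d_u$ and an *intensity* $r_u$. Indices of $E$, $D$ and $V$ are taken modulo $m$.

| Controller | Value | Targets | $d_u$ | $r_u$ |
|---|---|---|---|---|
| $C_i$, $i=0,1,2$ | $a$ | $C_{i-1 \bmod 3}$; also $U_{m-1}$ if $i=0$ | $Q^{m+3+i}$ | $1$ |
| $U_i$, $0\le i<m$ | $a$ | $U_{i-1}$ if $i>0$; $E_{i-1}$; all $D_{i-m',b}$ | $Q^{i+2}$ | $1$ |
| $E_i$ | $a$ | $V_i$ | $1/\gamma$ | $1$ |
| $D_{i,b}$, $b\ne a$ | $b$ | $V_i$ | $1/\gamma$ | $\dfrac{(1+\delta)e^{-m'\Delta}}{\kappa(s-1)}$ |
| sources | see below | one type each | $Q^{m+8}$ | see below |

We call $C_i,U_i,E_i$ *timers* and $D_{i,b}$ *diluters*. Each timer $u$ is a target of exactly one other timer $j$, its *inhibitor*. Put $\beta_u=P/3$ for the types $C_i$ and $\beta_u=\Delta$ for the other timers, and let

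$$\lambda_u=\frac{e^{\beta_j}-1}{e^{P-\beta_u}-1}\in(0,1).\tag{1}$$

A timer $u$ is the target of one source of each value $b\ne a$, with intensity $\lambda_u/(\kappa(s-1))$. A diluter of value $b$ is the target of one source of value $b$, with intensity $2\kappa(s-1)+\eta$, and of one source of each other value, with intensity $2$.

A controller has probability $p_u=\omega r_u/d_u$. The victims share the remaining probability $1-O(\omega)$ equally. Put $\Gamma_u=Q$ for each controller, except that $\Gamma_{C_2}=Q^3$. Whenever $j$ targets a controller $u$ and $(j,u)\ne(C_0,C_2)$, the table gives

$$d_j\ge\Gamma_ud_u,\qquad\text{so}\qquad p_j=O(p_u/\Gamma_u).\tag{2}$$

**Taxonomies.** Let $\mathcal J$ consist of the controllers and one extra index $\dagger$. The QI attributes are $A_0$, $A_*$ and $A_j$ for $j\in\mathcal J$. In each, the root has a child called *top*, which lies above all values used by types. The other children of the root are padding leaves, of total weight $\gamma\, l(\text{top})$.

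In $A_0$ and $A_j$, the top has weight $1$, and $1/\gamma-1$ of its children are *heavy* leaves of weight $\gamma$. Every used leaf of weight $\gamma$ is one of these. In $A_*$, the top has weight $2^k$, and $2^k-1$ of its children are heavy leaves of weight $1$. Any weight below a top that is not assigned here goes to unused filler leaves.

- In $A_*$, all types share one heavy leaf.
- In $A_j$ for a controller $j$, the type $j$ and its targets share a leaf of weight $1/d_j$. In $A_\dagger$, the type $C_2$ has its own leaf of weight $1/d_{C_0}$. In all these attributes, every other victim has its own heavy leaf, and every other controller has its own leaf of weight $Q^{-(m+9)}$. These leaves are children of the top.
- In $A_0$, each victim has its own heavy leaf. Each controller $u$ has its own child $v_u$ of the top, of weight $1/(\Gamma_ud_u)$. Below $v_u$ is a complete binary tree of height $k_u$ with equal leaf weights, and $u$ uses one of its leaves. We define $k_u$ by $2^{-k_u}\prod_{j\in\mathcal J}l(q_u[A_j])=2^{-k}$.

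Thus $k_u=k-O(\sqrt k)\ge k/2$, and $l(q_u)\Gamma_ud_u=2^{-k}$. Every leaf has at most half the weight of its parent.

By choosing the numbers of filler and padding leaves, we can give each top any rational loss in $(0,1)$, with taxonomies as large as we like. Denote these losses by $L_0,L_*,L_j$. Take

$$\sum_{j\in\mathcal J} L_j<\sigma/3,\qquad L_{C_2}>L_\dagger>L_{C_0},\qquad L_0=\sigma-\sum_{j\in\mathcal J}L_j+\tfrac12\min_{j\in\mathcal J}L_j .$$

Make the taxonomies so large that every QI root has loss above $\sigma$ and $L(v_u)<\min_jL_j$ for all $u$. Finally, take $L_*\in(L_0,\sigma)$ so close to $\sigma$ that adding any positive loss from another attribute exceeds $\sigma$.

### 4.2 Optimal Tuples

For a type $u$ and $J\subseteq\mathcal J$, let $R_J$ be the box that keeps the leaves of $u$ in $A_*$ and in $A_j$ for $j\in J$, and has the top in all other attributes. Its loss is below $\sigma$ exactly when $J\ne\emptyset$.

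The *signal* of a controller $u$ is the tuple $(R_{\{u\}},a_u)$. Among the types' QI values, it covers exactly those of $u$ and its targets. Since $l(R_{\{u\}})=1/d_u$, its weight at $q_u$ is $w_u=2^{-k}/\Gamma_u$.

Write $x_u=M_{a_u}(q_u)/\tau$, and call the other margins at $q_u$ *side margins*. A tuple of weight $w$ at $q_u$ changes $x_u$ by $-w$ if its SA value is $a_u$, and by $\kappa w$ if it is another leaf. The tuple $(q_u,*)$, called a *reset*, changes $x_u$ by $h$. A type's own tuples never lower its side margins.

The *menu* of a controller is the list of weights $1,\frac12,\dots,2^{-k},w_u$, followed by $w_u/Q^2$ if $u=C_2$. The menu of a victim is $1,\gamma,\dots,\gamma^{|\mathcal J|},2^{-k}$.

**Lemma 2.** *Under the optimal rule, no tuple has loss above $\sigma$, and every tuple that is not a signal covers the QI value of only one type. If the side margins of $u$ are nonnegative, an arriving respondent of type $u$ obeys the following* basic rule.

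1. *If some menu weight is at most $x_u$, she submits a tuple with value $a_u$ and the largest such weight. For a controller, the tuple of weight $w_u$ is its signal.*
2. *Otherwise she submits a reset if $x_u\ge-h$, and abstains if $x_u<-h$.*

*Proof.* Whether a tuple protects a given respondent depends only on its weight and its SA component. A tuple $(R,*)$ raises all margins in proportion to its weight. So if it protects her, the reset does too.

Suppose that the reset fails but $(R,a_u)$, of weight $w$, protects her. Then some side margin is below $-(c-1/s)$, and $cw>c-1/s>c/2$. Hence $w>1/2$ and $R=q_u$. So an optimal tuple is either the reset or a tuple $(R,a_u)$ of loss at most $\sigma$.

There are three kinds of boxes with loss at most $\sigma$:

- *private* boxes, which stay below the top in $A_0$ and keep the leaf in $A_*$;
- the boxes $R_J$ with $J\neq\emptyset$;
- the box that generalizes only $A_*$, which has weight $2^{-k}$.

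All of them have loss strictly below $\sigma$. Private boxes have loss below $L_0$, so they are cheaper than the others. Boxes of the first and third kinds cover only $u$.

For a victim, the private boxes have weights $1,\gamma,\dots,\gamma^{|\mathcal J|}$, and the least loss increases along this list. Each $R_J$ has one of these weights, so it is never optimal. This gives the victim's menu.

For a controller, the private weights are exactly the powers of two from $1$ to $2^{-k}$, since $k_u\ge k-k_u$. Hence the third kind is never optimal. By (2) and the choice of leaf weights, every $R_J$ with $J\ne\emptyset,\{u\}$ has $1/l(R_J)\ge\Gamma_ud_u$, except for $R_{\{C_0\}}$ and $R_{\{\dagger\}}$ when $u=C_2$. Here we use that, for $u=C_2$, any two factors $1/l(q_u[A_j])$ have product at least $Q^{2m+6}$. Such a box has the weight of a private box and is never optimal.

The two exceptions both have weight $w_u/Q^2$. The cheaper one is $R_{\{\dagger\}}$, which covers only $C_2$ and costs more than the signal.

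It remains to identify the cheapest private box of weight at most $x_u$. If its $A_0$-component is not a leaf, lowering that component doubles the weight and reduces the loss. So its weight is the largest power of two not exceeding $x_u$. If its $A_0$-component is a leaf, the box is $q_u$ itself. Otherwise, generalizing $A_0$ alone would give the same weight more cheaply. ∎

We call $u$ *open* if $x_u\ge-h$ and *closed* otherwise. It is *silent* in an interval if it submits nothing there. Every submission leaves $x_u\ge0$, so only a received signal of value $a_u$ can close $u$.

**Lemma 3.** *Suppose that, in some interval, $u$ obeys the basic rule, starts with $x_u\le x_0$ where $x_0\ge0$, makes $N$ submissions and receives $Z$ signals. If $u$ is a controller, the number of its submissions that are not signals is*

$$O\big(x_0+(k\Gamma_u/Q)(1+Z)+kN/Q\big).$$

*If $u$ is a victim, the total weight of its submissions is $O(x_0+1+Z+2^{-k}N)$.*

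*Proof.* A submission at $x_u\ge h+2$ lowers $(x_u-h-1)^+$ by $1$. Only received signals raise this quantity, by at most $\kappa$ each. So there are at most $x_0+\kappa Z$ such submissions, and we set them aside.

Cut the interval into pieces at the resets and the received signals. Within a piece, $x_u$ decreases. So a controller makes $O(k)$ submissions that are not signals, plus at most $Q^2$ if $u=C_2$. This is $O(k\Gamma_u/Q)$ per piece.

All but $O(1+Z)$ pieces begin with a reset from $x_u\in[0,w_u)$ and end with another reset. After the first reset, the residue of $x_u$ modulo $2^{-k}$ is at least $2^{-k}/4$, by the choice of $k$. Private boxes preserve this residue, so the piece contains at least $\Gamma_u/4$ signals. Hence there are $O(1+Z+N/\Gamma_u)$ pieces, which proves the first claim.

For a victim, each piece has $O(1)$ submissions of weight above $2^{-k}$. The residue of $h$ modulo $\gamma^{|\mathcal J|}$ is a nonzero constant. So the same argument gives $O(1+Z+2^{-k}N)$ pieces, and the second claim follows. ∎

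Put $\mu_u=\omega\,l(q_u)$ and $X_u=x_u/\mu_u$. The *input* to $u$ is the change in $X_u$ caused by received signals. If every arrival of $j$ is a signal, then $j$ gives each target input at mean rate $-r_j$ when their values agree, and $\kappa r_j$ otherwise.

Sources receive nothing. They therefore always obey the basic rule and are always open. By Lemma 3 and the strong law, they give input at rate $\lambda_u+O(\eta^2)$ to a timer, and at rate $-\eta+O(\eta^2)$ to a diluter.

The sources also make the side margins of their targets grow linearly. At a timer, the growth rate is at least a positive multiple of $c(s-2)-\tau-O(\eta^2)$. At a diluter, it is at least a positive multiple of $2c(s-2)-3\tau-O(\eta^2)$. Both are positive. Hence **almost surely all controllers obey the basic rule from some time on**.

### 4.3 The Clock

We first record some pathwise estimates. They hold for almost every arrival sequence, from any time at which the types concerned start to obey the basic rule. An error term $o(t)$ may depend on $k$, on the arrival sequence, on that starting time, and on an upper bound for the $x_u$ at that time. It depends on nothing else. For example, a type arrives $p_u|I|+o(t)$ times in any interval $I\subseteq[0,t]$.

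Extend the arrivals independently to negative times. Consider the walk that rises by $\kappa$ at each arrival of a type that targets $u$ and has a different value, and falls by $1$ at each arrival of $u$. Its drift is negative, by (2) for controllers and because $\omega$ is small for victims. Let $Y_u(t)$ be its stationary reflection at zero [15], that is, the largest increment of the walk over an interval ending at $t$, possibly empty. Then $Y_u(t)=o(t)$.

By induction, $x_u-h-1$ is at most the reflected walk started from the initial upper bound. That walk eventually coincides with $Y_u$. So eventually

$$x_u(t)\le h+1+Y_u(t).\tag{3}$$

Choose $K_0$ such that, with positive probability, all $Y_u(t)\le K_0$. Call such times *calm*. At all late calm times, every $x_u\le K_1:=h+1+K_0$.

Lemma 3, (2) and (3) now give the following fact.

> (∗) If a source or timer $u$ is open throughout $I\subseteq[0,t]$, and $C_0$ is silent there in case $u=C_2$, then all but $O(\eta^2)p_u|I|+o(t)$ of its arrivals in $I$ are signals.

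**Lemma 4.** *Suppose that one of the following holds throughout $I\subseteq[0,t]$.*

1. *$u$ is a timer and its inhibitor is open. If the inhibitor is $C_2$, then $C_0$ is silent.*
2. *$u$ is a diluter and the timer that targets it is silent.*
3. *$u=V_i$, the timer $E_i$ is open, and all $D_{i,b}$ are silent.*

*Then $u$ is silent in $I$ apart from the first $o(t)$ steps.*

*Proof.* In each case, an open type $j$ of value $a_u$ targets $u$. Let $t_1\in I$ be a late calm time, and let $t_2\ge t_1$ lie in $I$. Lemma 3 bounds the number of signals of $j$ in $(t_1,t_2]$ from below by an affine function of the arrival counts. Every other type sends at most one signal per arrival.

Hence the input to $u$ in $(t_1,t_2]$ is at most $K+\sum_{t_1<n\le t_2}\xi_n$. Here $K$ is a constant depending on $k$, and $\xi_n$ is a fixed function of the type arriving at step $n$, negative at $j$. By (2), its mean in the three cases is $\lambda_u-1$, $-\eta$ and $-1$, each up to $O(\eta^2)$. All three are negative.

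Call $t_1$ a *trap* if it is calm and this sum is below $-K-(K_1+h)/\mu_u$ for every $t_2\ge t_1$ such that $u$ arrives at step $t_2+1$. The second condition is independent of the first. It has positive probability, since it holds if a long run of $j$ is followed by a walk that never rises above its starting point.

By the ergodic theorem, traps have positive density, so the gaps between them up to time $t$ are $o(t)$. After a trap, each successive arrival of $u$ in $I$ finds $x_u<-h$ and abstains. ∎

Given times $n_\nu\to\infty$, we say that a timer has *window* $[\alpha,\alpha']$ if there are times $t_\nu=(e^\alpha+O(\eta))n_\nu$ and $t'_\nu=(e^{\alpha'}+O(\eta))n_\nu$ such that, for all large $\nu$, it is open throughout $[t_\nu,t'_\nu]$ and silent from $t'_\nu+o(n_\nu)$ to $t_{\nu+1}$.

**Lemma 5.** *Almost surely there are times $n_\nu$, with $n_{\nu+1}/n_\nu=e^P+O(\eta)$ for large $\nu$, for which $C_0$ has window $[0,P/3]$.*

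*Proof.* For each fixed $n_0$, consider the process that agrees with the true one until time $n_0$ and obeys the basic rule afterwards. The true process almost surely agrees with one of these on the controllers. It therefore suffices to treat the basic rule from an arbitrary state.

The types $C_j$ and their sources then form a Markov chain, and we ignore all other types. Write $X_j$ for $X_{C_j}$, with indices modulo $3$. By (1), all three have $\lambda=1/(1+e^{P/3})$, so $\Lambda:=(1-\lambda)/\lambda=e^{P/3}$.

A *handover to $j$ of depth $z$* is a time at which $C_j$ is open and $C_{j+1}$ is closed with $X_{j+1}=-z$.

*A deep handover starts the clock.* Suppose that time $t_0=0$ is a handover at which all $x_u\le K_1$. Given a handover to $j$ of depth $z_i$ at time $t_i$, let $t_{i+1}$ be the next time at which $C_{j+1}$ is open. Until then $C_j$ stays open, since its inhibitor is silent. By Lemma 4, $C_{j-1}$ falls silent. So for $t_i\le t\le t_{i+1}$, fact (∗) gives

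$$
\begin{aligned}
X_{j+1}(t)&=-z_i+(\lambda+O(\eta^2))(t-t_i)+o(t),\\
X_{j-1}(t)&=X_{j-1}(t_i)-(1-\lambda+O(\eta^2))(t-t_i)+o(t).
\end{aligned}
$$

In particular $t_{i+1}$ is finite. Put $\ell_i=t_{i+1}-t_i$ and $z_{i+1}=-X_{j-1}(t_{i+1})$. Using (3), we obtain

$$z_i=(\lambda+O(\eta^2))\ell_i+o(t_{i+1}),\qquad z_{i+1}\ge(1-\lambda+O(\eta^2))\ell_i+o(t_{i+1}).\tag{4}$$

For $i\ge1$ the second relation is an equality, because $C_{j-1}$ is then open at $t_i$.

There is a constant $K_2$, independent of the initial state, such that with probability at least $1/2$ all these $o(t)$ terms are bounded by $\eta^2t+K_2$ in absolute value, for all $t$. Assume this event. If $z_0$ exceeds a large constant $z$, then $\ell_0$ is much larger than $K_2/\eta^2$.

Induction using (4) now shows that each $t_{i+1}$ is a handover and that $\ell_{i+1}\ge\frac{1+\Lambda}2\ell_i$. Indeed, these inequalities for earlier indices give $t_{i+1}=O(\ell_i)$, so all errors in (4) for $i$ and $i+1$ are $O(\eta^2)(\ell_i+\ell_{i+1})$.

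The equality in (4) then gives $\ell_{i+1}/\ell_i=\Lambda+O(\eta^2)$ for $i\ge1$. Hence $t_{i+1}/t_i=\Lambda+O(\eta^2)$ for large $i$. The handovers to $0$ are the required times $n_\nu$.

*Deep handovers occur.* Call a state *ready* if all $x_u\le K_1$ and some $C_j$ is open. Ready states occur infinitely often. To see this, take a late calm time. If all three types are closed then, wait until the sources open the first one.

From a ready state, a run of arrivals of $C_j$ of bounded length makes $X_{j-1}<-z$, by Lemma 3. If also $X_{j+1}<-z$, we have a deep handover to $j$. Otherwise, a bounded and possibly empty run of arrivals of a source of $C_{j+1}$ opens it, giving a deep handover to $j+1$. These runs keep all $x_u\le K_1$.

So from every ready state, the conclusion of the lemma has probability at least a fixed positive number. By Lévy's zero-one law, it holds almost surely. ∎

For an integer $i$, *slot $i$* of cycle $\nu$ is the interval $[e^{i\Delta}n_\nu,e^{(i+1)\Delta}n_\nu]$. Up to $O(\eta)n_\nu$, slot $i+m$ of one cycle is slot $i$ of the next. We accordingly read windows modulo $P$.

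**Lemma 6.** *The timers $U_i$ and $E_i$ have window $[i\Delta,(i+1)\Delta]$.*

*Proof.* We follow the inhibitors, starting from $C_0$. Let the inhibitor $j$ of $u$ have window $[\alpha,\alpha+\beta_j]$, with times $t_\nu,t'_\nu$. By Lemma 4, $u$ is silent from $t_\nu+o(n_\nu)$ to $t'_\nu$. For $t'_\nu\le t\le t_{\nu+1}$, its input since $t_\nu$ is

$$\lambda_u(t-t_\nu)-(t'_\nu-t_\nu)+O(\eta)n_\nu .$$

At $t=t'_\nu$ this is negative and of order $n_\nu$, so $u$ is closed then, by (3). By (1), the main term vanishes at $t=(e^{\alpha+P-\beta_u}+O(\eta))n_\nu$. At $t=t_{\nu+1}$ the input is positive and of order $n_\nu$.

So $u$ cannot stay closed through all later cycles. Once it reopens in a late cycle, it stays open until $t_{\nu+1}$, because its inhibitor is silent. From then on, $X_u(t_\nu)=o(n_\nu)$ in every cycle, and $u$ reopens at the time just computed. Thus it has window $[\alpha-\beta_u,\alpha]$. ∎

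### 4.4 Expose and Dilute the Victims

**Lemma 7.** *Let $u$ be a diluter, and let $t_\nu,t'_\nu$ be the window times of the timer that targets it. For large $\nu$, it is silent from $t'_\nu+o(n_\nu)$ to $t_{\nu+1}$. In any interval $I\subseteq[t_\nu,t'_\nu]$, it sends $p_u(|I|+O(\eta)n_\nu)$ signals.*

*Proof.* The first claim is Lemma 4. For the second, by Lemma 3 and (2), it suffices to show that $O(\eta)p_un_\nu$ arrivals abstain in $[t_\nu,t'_\nu]$.

A *spell* starts when $x_u$ falls below $-h$ and lasts until $x_u\ge0$. All abstentions occur during spells. Let $H$ be the number of steps of $[t_\nu,t'_\nu]$ that begin during a spell. Whether a step does so is determined by the past. By the martingale strong law, as in [16], each type $j$ therefore arrives $p_jH+o(n_\nu)$ times in these steps. By (∗), the total input in these steps is

$$(\kappa-\eta)H+O(\eta^2)n_\nu.\tag{5}$$

We next bound this input from above. Submissions leave $X_u\ge0$, and the input over any interval within $[0,t_\nu]$ is at least $-O(\eta)n_\nu$. So $X_u(t_\nu)\ge-O(\eta)n_\nu$, and a spell in progress at $t_\nu$ contributes at most $O(\eta)n_\nu$.

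Every later spell contributes at most $(h+1+\kappa)/\mu_u=2^{O(k)}$. The signals that lower $x_u$ come from one source and have weight $2^{-k+O(\sqrt k)}$ at $q_u$. So each such spell is preceded by its own run of at least $2^{k/2}$ arrivals of that source with no arrival of $u$ between them. The source is less likely than $u$, so these runs have frequency $O(2^{-2^{k/2}})$.

The total input is therefore at most $O(\eta)n_\nu$. Comparison with (5) gives $H=O(\eta)n_\nu$. ∎

**Lemma 8.** *In every late cycle, up to $O(\eta)n_\nu$ in the endpoints, the following hold.*

1. *Every respondent of type $V_i$ arriving in slots $i+m'+1,\dots,i+m-1$ participates.*
2. *In slots $i+1,\dots,i+m'-1$, the type $V_i$ is closed and $\Pr[a\mid q_{V_i},G_n]\ge\theta$.*

*Proof.* Write $u=V_i$. By Lemma 7, at every late time its $s-1$ diluters have sent equally many signals, up to a factor $1+O(\eta)$. Since $c(s-2)>2$, its side margins are eventually positive, and it obeys the basic rule.

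Let $H_\nu$ be the length of slot $i$. Up to the stated errors in the endpoints, $u$ receives signals only in slots $i$ and $i+m'$. By the choice of intensities, the inputs in these slots are

$$-(1+O(\eta))H_\nu\qquad\text{and}\qquad(1+\delta+O(\eta))H_\nu .$$

By Lemma 4, $u$ falls silent within $o(n_\nu)$ steps of the start of the window of $E_i$. By (3), it is then closed from the end of that window until the diluters start.

Since $\delta$ is much larger than $\eta$, the net input over a cycle is positive and unbounded in $\nu$. So $u$ eventually reopens, and it then stays open until the next window of $E_i$. In every later cycle it starts from $X_u=o(n_\nu)$ and reopens during slot $i+m'$, with only $O(\delta)H_\nu$ of the input still to come. This proves everything except the bound on the linking probability.

After reopening, $u$ receives $Z=O(\delta\omega n_\nu)$ signals in that cycle. By Lemma 3, its own tuples in the cycle have total weight

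$$O(\delta\omega+2^{-k})n_\nu=O(\delta)\mu_uH_\nu,$$

since $\mu_u=\omega\gamma^{|\mathcal J|+1}$ and $2^{-k}=\omega/Q$.

Now sum over the cycles. In slots $i+1,\dots,i+m'-1$ of cycle $\nu$, the table contains the signals of $E_i$ through cycle $\nu$, and those of the diluters through cycle $\nu-1$. Hence

$$f(q_u,a)\ge(1-O(\eta))\frac{\mu_uH_\nu}{1-e^{-P}},\qquad f(q_u)-f(q_u,a)\le(1+O(\delta))\frac{e^{-P}\mu_uH_\nu}{\kappa(1-e^{-P})}.$$

The ratio is at least $\kappa e^P(1-O(\delta))$. For large $k$, this exceeds $\kappa e^T=\theta/(1-\theta)$. ∎

### 4.5 Proof of Theorem 2

**Counting.** By Lemma 8, at every late time the fraction of victim groups that are open is within a constant multiple of $1/m$ of $\rho$, with an absolute constant. So $S_n/n$ is eventually as close to $\rho$ as we like.

For a late time $n$ and a group $V_i$, let $y$ be the logarithm of the ratio of $n$ to the most recent start of slot $i$. Up to $O(\eta)$, the $m$ values of $y$ are equally spaced on a circle of length $P$. If $2\Delta\le y\le(m'-1)\Delta$, all participants of the group are counted in $B_n^*$. Summing over its earlier open periods shows that their number is at least

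$$(1-O(\eta))\,\frac nm\,e^{-y}\,\frac{1-e^{-(m-m'-1)\Delta}}{1-e^{-P}}.$$

Sum over the groups, and let first $k$ and then $m$ grow. The resulting lower bound on $B_n^*/n$ tends, uniformly in the position of $n$ in its cycle, to

$$\frac1P\int_0^{(1-\rho)P}e^{-y}\,\frac{1-e^{-\rho P}}{1-e^{-P}}\,dy=F_P(\rho).$$

Taking $P$ close to $T$ proves the theorem, except for the condition on the weights.

**Matching the weights.** Consider the group generated by cyclic shifts of the heavy leaves in each QI attribute and cyclic shifts of the SA values. It preserves weights and losses. Add a flat QI attribute with one leaf for each group element and one extra leaf. On the leaf of each element, place the image of our population under that element. Give these copies equal probabilities totalling $1-3\gamma$.

Normalize the weights so that each root has weight $1$. We claim that no leaf of an old attribute has probability above its weight.

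- For SA leaves, this follows from symmetry.
- For heavy leaves, it follows from symmetry and $(1-3\gamma)(1+\gamma)\le1-\gamma$.
- Any other used leaf has probability $O(\omega)=O(2^{-k}Q)$. Before normalization, its weight is at least $2^{-k}Q^{m+9}$. In $A_0$, this follows from the definition of $k_u$, because at least two factors there equal $Q^{-(m+9)}$.

In each old attribute, the shortfalls sum to $3\gamma$. On the extra leaf, place the remaining probability $3\gamma$, using the product distribution whose marginals fill these shortfalls. Finally, set the weights of the new attribute equal to its marginals. Now every weight is a marginal probability.

The first two paragraphs of the proof of Lemma 2 apply to every respondent. So no tuple has loss above $\sigma$, and the new attribute is never generalized. The copies therefore do not interact. Each runs the process analyzed above on its own sequence of independent respondents. The extra leaf changes our asymptotic estimates by at most $3\gamma<2/m$, which is negligible for large $m$. ∎

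**Remark.** Theorem 1 cannot be strengthened to a bound at every late time. In the construction with freely chosen weights, give all the victim probability to $V_0$. Take $\rho=1/2$, then $P$ large, then $m$ much larger. The count above, at the middle of slot $2$, gives $\limsup_nB_n^*/n\ge1-\varepsilon$.

## 5 Conclusions

We have determined how far protection at submission time falls short of protection at release time, for independent respondents in the model of Zhang and Zhang. Averaged over logarithmic time, the breached fraction at participation rate $\rho$ is asymptotically at most $F_T(\rho)$, and exactly optimal respondents can come arbitrarily close to this value. Since $F_T(1)=0$, persistent breaches at a fixed level above the threshold are always accompanied by abstentions. Breaches disappear altogether if a tuple must pass the test at every QI value that it covers.

Our upper bound covers any heuristic for the Respondent's Problem that submits only protecting tuples, but our lower bound is proved only for exact solutions. We do not know the sharp constant for a bounded number of attributes, or for equal leaf weights.

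## References

1. Zhang, L., Zhang, W.: Generalization-based privacy-preserving data collection. In: DaWaK 2008, LNCS 5182, pp. 115–124 (2008)
2. Byun, J.-W., Sohn, Y., Bertino, E., Li, N.: Secure anonymization for incremental datasets. In: Secure Data Management (2006)
3. Xiao, X., Tao, Y.: m-Invariance: Towards privacy preserving re-publication of dynamic datasets. In: ACM SIGMOD (2007)
4. Fung, B.C.M., Wang, K., Fu, A.W.-C., Pei, J.: Anonymity for continuous data publishing. In: EDBT (2008)
5. Wong, R.C.-W., Fu, A.W.-C., Liu, J., Wang, K., Xu, Y.: Preserving individual privacy in serial data publishing. arXiv:0903.0682 (2009)
6. Wong, R.C.-W., Fu, A.W.-C., Wang, K., Pei, J.: Minimality attack in privacy preserving data publishing. In: VLDB (2007)
7. Cohen, A.: Attacks on deidentification's defenses. In: USENIX Security Symposium (2022)
8. Jha, N., Favale, T., Vassio, L., Trevisan, M., Mellia, M.: z-anonymity: Zero-delay anonymization for data streams. In: IEEE International Conference on Big Data (2020)
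9. Chakraborty, V., Naumann, F.: Towards inference-aware privacy guidance for data preparation. arXiv:2607.16710 (2026)
10. Bergemann, D., Bonatti, A., Gan, T.: The economics of social data. arXiv:2004.03107 (2020)
11. May, R.M., Leonard, W.J.: Nonlinear aspects of competition between three species. SIAM Journal on Applied Mathematics 29, 243–253 (1975)
12. Bernard, A., El Kharroubi, A.: Régulations déterministes et stochastiques dans le premier orthant de $\mathbb R^n$. Stochastics and Stochastics Reports 34, 149–167 (1991)
13. Rybko, A.N., Stolyar, A.L.: Ergodicity of stochastic processes describing the operation of open queueing networks. Problems of Information Transmission 28, 199–220 (1992)
14. MacPhee, I.M., Menshikov, M.V., Popov, S., Volkov, S.: Periodicity in the transient regime of exhaustive polling systems. Annals of Applied Probability 16, 1816–1850 (2006)
15. Loynes, R.M.: The stability of a queue with non-independent inter-arrival and service times. Proceedings of the Cambridge Philosophical Society 58, 497–520 (1962)
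16. Wolff, R.W.: Poisson arrivals see time averages. Operations Research 30, 223–231 (1982)
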